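# Rounding Continuous Designs for Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous design $\lambda$ with budget $T$ describes an experiment that cannot be run: it pulls arm $x$ exactly $T\lambda_x$ times, which in high dimension is far less than once. Camilleri, Katz-Samuels and Jamieson showed that one guarantee of this fractional experiment, the least squares confidence bound along finitely many directions, is attainable from $T$ random pulls in any dimension. We ask which other guarantees survive rounding. For estimation, all of them do. Given any model class with bounded rewards, any metric loss and any estimator for the fractional experiment, $O(T\log(T/\epsilon))$ random pulls achieve $2+\epsilon$ times its risk at every parameter simultaneously. The constant $2$ is optimal. For an arbitrary bounded loss with $N$ possible answers, matching the risk within $\epsilon$ multiplies the budget by $\sqrt{\log N}/\epsilon$, which is necessary and, up to a logarithmic factor, sufficient. Rewards with only a second moment cost two more logarithms. The fractional data cannot be simulated from so few pulls. We instead thin the pulls using a signed quadrature rule, so that $k$ posterior draws have nearly the same joint law as in an experiment at least as informative as the fractional one.

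## 1 Introduction

We study a sampling game in which the learner may have far fewer pulls than there are arms. Let $\mathcal X$ be a finite set of arms and $\Theta$ an arbitrary set of models. Each $\theta\in\Theta$ assigns to each arm $x$ a reward distribution with mean $\mu_x(\theta)$. The learner fixes a design $\lambda\in\triangle_{\mathcal X}$, draws $n$ arms independently from it, and sees an independent reward $y$ for each. We consider two tasks.

**Estimation in a metric space.** Given a metric space $(M,\rho)$ and a target $\psi:\Theta\to M$, the learner outputs $\widehat\psi\in M$ and pays $\rho(\widehat\psi,\psi(\theta))$. The error $\max_{v\in\mathcal V}|\langle v,\widehat\theta-\theta\rangle|$ of linear experimental design is one example.

**Selection among finitely many answers.** Given a set $\mathcal Z$ of $N$ answers and any loss $\ell:\Theta\times\mathcal Z\to[0,1]$, the learner outputs $\widehat z\in\mathcal Z$ and pays $\ell(\theta,\widehat z)$. This includes simple regret and the identification of a nearly optimal arm.

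We impose no structure on $\Theta$. We need only one of the following conditions, for a known $s>0$.

**Assumption 1.** In every model, every reward satisfies $|y|\le s$.

**Assumption 2.** In every model, every reward satisfies $\mathbb E[y^2]\le s^2$.

The setting of Camilleri et al. (2021), with means bounded by $B$ and noise variance at most $\sigma^2$, satisfies Assumption 2 with $s^2=B^2+\sigma^2$. Throughout, $\chi=0$ under Assumption 1 and $\chi=2$ under Assumption 2. The letter $C$ denotes an absolute constant, and estimators may be randomized.

### 1.1 The fractional experiment

Fix $T\ge1$ and discard the arms with $\lambda_x=0$. The *fractional experiment* reveals independent variables
$$F_x\sim\mathcal N\Big(\mu_x(\theta),\ \frac{s^2}{T\lambda_x}\Big),\qquad x\in\mathcal X. \tag{1}$$
If each $T\lambda_x$ were an integer and the noise were $\mathcal N(0,s^2)$, these would be the empirical means of the arms. Continuous design criteria refer implicitly to (1). For instance, if $\mu_x=\langle\theta,x\rangle$, weighted least squares on $F$ has covariance $s^2A(\lambda)^{-1}/T$, where $A(\lambda)=\sum_x\lambda_xxx^\top$. It is also a Gaussian sequence model, the setting in which estimation is best understood.

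Our question is whether an *arbitrary* procedure for (1) can be matched by roughly $T$ real pulls, however large $\mathcal X$ and $\Theta$ are.

### 1.2 The problem of rounding a fractional experiment

Three kinds of result bear on this question.

**Rounding the design.** In a $d$-dimensional linear model, one can choose $T$ arms whose information matrix dominates a constant multiple of $TA(\lambda)$ (Allen-Zhu et al., 2017). With Gaussian noise this transfers every procedure, but it requires $T=\Omega(d)$.

**Rounding one estimator.** Building on the inverse propensity estimator of Tao et al. (2018), the RIPS estimator of Camilleri et al. (2021) attains the least squares confidence bound of (1) over a finite set $\mathcal V$ once $T\gtrsim\log(|\mathcal V|/\delta)$. The argument uses the linearity of least squares in $F$ and a union bound over $\mathcal V$.

**Rounding a unique answer.** For Boolean inputs, Ben-David and Blais (2020, Theorem 8) show that weak non-adaptive queries can be replaced by exact ones at a constant factor in cost, provided the task is to compute a partial Boolean function. They note that this is false for tasks with many correct answers, by an example of Gavinsky et al. (2019). Estimation to a given accuracy in a metric space is such a task.

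### 1.3 Main contributions

- We introduce a thinning scheme that matches the joint law of $k$ posterior draws to within $\delta$, for all priors at once (Theorem 1). With $L=\log(Tk/\delta)$ and bounded rewards, it uses
$$O\big(T(L+\sqrt{kL})\big)$$
pulls.
- We show that every estimator $\widetilde\psi(F)$ in every metric space can be rounded (Theorem 2). From $O(T\log(T/\epsilon))$ pulls one obtains $\widehat\psi$ with
$$\mathbb E_\theta\,\rho(\widehat\psi,\psi(\theta))\le(2+\epsilon)\,\mathbb E_\theta\,\rho(\widetilde\psi,\psi(\theta))\qquad\text{for all }\theta\in\Theta .$$
The sample size does not depend on $\mathcal X$, $\Theta$ or $M$. No constant below $2$ is possible with such a sample size (Theorem 4).
- We determine the price of rounding for arbitrary losses. It is $\sqrt{\log N}/\epsilon$ up to a logarithmic factor (Theorems 3 and 5). In this sense the example of Gavinsky et al. is extremal.
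- All upper bounds hold for heavy-tailed rewards with two additional logarithmic factors.

## 2 Signed Quadrature Thinning (SQT)

We compare experiments through their posterior draws.

**Definition 1.** Let $\pi$ be a finitely supported prior on $\Theta$, let $Y$ be an observation, and let $\nu_Y$ be the posterior. The *$k$-replica law* is the distribution $R_k(Y)=\mathbb E[\nu_Y^{\otimes k}]$ on $\Theta^k$.

Real pulls can be turned into Poisson counts with rate proportional to $1+b\mu_x/s$, at a cost proportional to $|b|$. Such a count carries information of order $b^2$. A Gaussian observation is the limit $b\to0$, where the cost per unit of information diverges. We avoid the limit by extrapolating from nonzero values of $b$.

**Lemma 1.** Let $q\ge1$ be an integer and $r>0$. Let $(I,\kappa)$ be either $([-r,r],\,q/r)$ (the two-sided rule) or $([0,r],\,2q^2/r)$ (the one-sided rule). There are finitely many nonzero $a_i\in\mathbb R$ and nonzero $b_i\in I$ such that
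$$\sum_ia_ib_i^2=1,\qquad \sum_ia_ib_i^j=0\quad(3\le j\le q+1),\qquad \sum_i|a_ib_i|\le\kappa .$$

Negative weights $a_i$ cannot be implemented. We move them to the other side of the comparison, where they become extra observations given to the fractional experiment. Extra observations can only help that experiment, so this costs nothing.

> **Algorithm 1: SQT for bounded rewards**
>
> **Input:** design $\lambda$, budget $T$, number of replicas $k$, accuracy $\delta$, scale $s$.
>
> 1. Set $L=\log(Tk/\delta)$, $q=\lceil30L\rceil$ and $r=\frac14\min\{1,\sqrt{L/k}\}$. Take the two-sided rule of Lemma 1.
> 2. For each $x$ and each $i$ with $a_i>0$, start a counter $Y^+_{x,i}$ at an independent $\mathrm{Poi}(T\lambda_xa_i(1-|b_i|))$ value.
> 3. Pull $\mathrm{Poi}(2\kappa T)$ arms drawn from $\lambda$. On seeing $(x,y)$, increment at most one counter, choosing $Y^+_{x,i}$ with probability $a_i(|b_i|+b_iy/s)/(2\kappa)$.
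>
> **Return:** $Y^+$.

Under Assumption 2 we first split the rewards by magnitude and use the one-sided rule, as described in Appendix C.

**Theorem 1.** Fix $k\ge2$ and $\delta\in(0,1/2]$, and let $L=\log(Tk/\delta)$. SQT uses a Poisson number of pulls from $\lambda$, with mean
$$\tau\le C\,T\,L^{\chi}\big(L+\sqrt{kL}\big).$$
There is an observation $S$, jointly distributed with $F$ given $\theta$, such that for every finitely supported prior
$$\|R_k(Y^+)-R_k(F,S)\|_1\le\delta .$$
If $k=2$, then also $e^{-\delta}R_2(F,S)\le R_2(Y^+)\le e^{\delta}R_2(F,S)$ entrywise.

*Proof sketch.* Put $u=\mu_x/s$, let $\nu$ be the current posterior, and expand
$$g(b)=\frac{\prod_{l=1}^k(1+bu(\theta_l))}{(1+b\,\nu(u))^{k-1}}=1+g_1b+g_2b^2+\cdots. \tag{2}$$
Adding Poisson counts of rate $1+bu$ changes $\nu^{\otimes k}$ at the expected relative rate $g(b)-1-g_1b$. Adding a Gaussian observation of $u$ changes it at the rate $g_2$. By Lemma 1, the combination of the former rates with weights $a_i$ equals the latter, up to Taylor coefficients of order at least $q+2$. The replicas are independent under $\nu^{\otimes k}$, so $\mathbb E|g(b)|\lesssim e^{O(k|b|^2)}$ for complex $|b|\le1/2$. Cauchy's estimate then makes the remainder exponentially small in $q$. We integrate along a path joining the two experiments. ∎

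### 2.1 Implementation

The thinning depends on neither the model class, the prior nor the loss. The decoding does. For a given prior, our metric estimator reports a single posterior draw given $Y^+$. Guarantees at every $\theta$ then follow from the minimax theorem, and we do not claim that the resulting estimators are efficient. One may also regard SQT purely as a proof device, since the Bayes rule on the raw pulls does at least as well.

### 2.2 Comparison to simulating the fractional data

It would be simpler to generate $F$ itself from the pulls, but this is impossible. The proof of Theorem 4 gives a model with $d\ge T$ arms in which anything computed from $\sqrt{dT}/4$ pulls has total variation distance at least $1-2e^{-T/64}$ from $F$, for some $\theta$. Replica laws can be matched at a cost independent of $d$.

## 3 Rounding for Estimation and Selection

Theorem 1 transfers any task whose difficulty is visible in $k$ posterior draws. Two draws suffice for metric losses, and $O(\epsilon^{-2}\log N)$ suffice for general ones.

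### 3.1 SQT for estimation in a metric space

**Theorem 2.** Let $(M,\rho)$ be a metric space and let $\psi:\Theta\to M$ have relatively compact range. Fix $\epsilon\in(0,1]$, an estimator $\widetilde\psi(F)$, and
$$n\ge C\,T\log^{1+\chi}(10T/\epsilon).$$

(i) There is an estimator $\widehat\psi$, based on $n$ pulls from $\lambda$, such that for all $\theta\in\Theta$
$$\mathbb E_\theta\,\rho(\widehat\psi,\psi(\theta))\le(2+\epsilon)\,\mathbb E_\theta\,\rho(\widetilde\psi,\psi(\theta)).$$

(ii) For each nondecreasing, lower semicontinuous $\omega:[0,\infty)\to[0,\infty)$, there is such an estimator with, for all $\theta\in\Theta$,
$$\mathbb E_\theta\,\omega\big(\tfrac12\rho(\widehat\psi,\psi(\theta))\big)\le(2+\epsilon)\,\mathbb E_\theta\,\omega\big(\rho(\widetilde\psi,\psi(\theta))\big).$$

Taking $\omega$ to be an indicator transfers confidence bounds. The radius doubles and the failure probability, however small, grows by a factor of at most $2+\epsilon$. Because the comparison holds at every $\theta$, oracle inequalities and adaptivity to unknown structure transfer as well.

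For example, take any family of $d_1\times d_2$ matrices with entries in $[-1,1]$, and any norm. The minimax error of completion from $O(T\log(10T))$ uniformly sampled entries is at most three times that of denoising at entrywise variance $d_1d_2/T$. No rank or incoherence condition is involved.

In the kernel model we obtain the following. Let $\phi$ map $\mathcal X$ into a Hilbert space, and for $\gamma>0$ put $A_\gamma=\sum_x\lambda_x\phi(x)\phi(x)^\top+\gamma I$.

**Corollary 1.** Suppose that Assumption 2 holds, that $\|\theta_*\|$ has a known bound, and that $\max_x|\mu_x-\langle\theta_*,\phi(x)\rangle|\le h$ for an unknown $h$. For any finite $\mathcal V$, there are estimates $W^{(v)}$ based on $O(T\log^3(10T))$ pulls with
$$\mathbb E\max_{v\in\mathcal V}|W^{(v)}-\langle v,\theta_*\rangle|\le3(\sqrt\gamma\|\theta_*\|+h)\max_{v\in\mathcal V}\|v\|_{A_\gamma^{-1}}+\frac{3s}{\sqrt T}\,\mathbb E\max_{v\in\mathcal V}|Z_v|,$$
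where $Z_v=\sum_x\sqrt{\lambda_x}\langle v,A_\gamma^{-1}\phi(x)\rangle\zeta_x$ and the $\zeta_x$ are independent standard normals.

Neither the sample size nor the error involves $|\mathcal V|$. Corollary 1 rounds ridge regression, and for such linear estimators Gaussian width bounds can also be approached by chaining (Bartl and Mendelson, 2025). Theorem 2 applies unchanged to thresholding, constrained least squares, or any other nonlinear procedure.

### 3.2 SQT for selection

**Theorem 3.** Let $|\mathcal Z|=N\ge2$ and $\ell:\Theta\times\mathcal Z\to[0,1]$. Fix $\epsilon\in(0,1/2]$, put $L=\log(T\log(eN)/\epsilon)$, and let
$$n\ge C\,T\,L^\chi\Big(L+\frac{\sqrt{L\log N}}{\epsilon}\Big).$$
For every rule $\widetilde z(F)$ there is a rule $\widehat z$, based on $n$ pulls from $\lambda$, such that
$$\mathbb E_\theta\,\ell(\theta,\widehat z)\le\mathbb E_\theta\,\ell(\theta,\widetilde z)+\epsilon\qquad\text{for all }\theta\in\Theta.$$

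### 3.3 Comparing to lower bounds

Both lower bounds use noiseless rewards in $[-1,1]$ and $s=1$. Both adapt the task of Gavinsky et al. (2019), which is to output a sign vector slightly correlated with an unknown one.

**Theorem 4.** For every $T\ge1$ and every integer $d\ge T$, there is an estimation problem with $d$ arms, the uniform design and a finite metric space with the following properties. Some estimator $\widetilde\psi(F)$ has risk at most $1+2e^{-T/64}$ at every $\theta$. Every algorithm making at most $\sqrt{dT}/4$ pulls, even adaptively, has risk at least $2-2e^{-T/64}$ at some $\theta$.

Thus no sample size that depends on $T$ alone can replace the constant $2$ in Theorem 2(i) by a smaller one.

**Theorem 5.** Let $0<\epsilon\le1/36$, let $T\ge32\log(1/\epsilon)$, and let $N=2^d$ with $d$ odd. There are a selection problem with $N$ answers and a design with the following properties. Some rule $\widetilde z(F)$ has risk at most $\frac12-2\epsilon$ at every $\theta$. Every non-adaptive algorithm with risk at most $\frac12-\epsilon$ at every $\theta$, whatever its allocation, needs
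$$n\ge\frac{T\sqrt{\log_2N}}{2500\,\epsilon}$$
pulls.

Theorem 3 invokes Theorem 1 with $k\asymp\epsilon^{-2}\log N$, so the factor $\sqrt k$ in Theorem 1 is also necessary.

## 4 Related work

The closest results are those of Camilleri et al. (2021) and Ben-David and Blais (2020), described in Section 1.2. Each loses only a constant factor in its own setting. We lose logarithms in $T$, and cover all estimators, model classes and metrics. We know of no earlier dimension-free comparison for general metric losses, or for general problems with many correct answers.

**Uniform mean estimation.** Katz-Samuels et al. (2020) design experiments using Gaussian widths, together with finite-dimensional rounding. Bartl and Mendelson (2025) combine robust means with generic chaining to estimate a class of means at the Gaussian width rate. These results match the error of a particular linear estimator. They do not compare the risks attainable over an arbitrary parameter set.

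**Noisy queries and erasures.** The theorem of Ben-David and Blais rests on the fact that erasures retain more information than comparable noise (Samorodnitsky, 2016; Polyanskiy and Wu, 2017). They apply this to the correct answer, which must therefore be a function of the input. They also show that *adaptive* noisy queries can be cheaper by a factor that grows with the input size; see Pednekar and Podder (2026) for recent work on that gap. We round a fixed design, such as one stage of an elimination algorithm.

**Asymptotic equivalence.** Brown and Low (1996) and Brown et al. (2002) transfer all bounded losses between regression and Gaussian white noise by simulating one experiment from the other. This requires smoothness. Our comparison goes in one direction only, and holds where simulation is impossible.

**Interpolation.** Trading Poisson terms for Gaussian terms along a path is an idea from diluted spin glasses (Guerra and Toninelli, 2004; Dembo et al., 2017). There it compares free energies when the individual Poisson terms are weak. Gorle and Weissman (2026) differentiate information quantities in a Poisson sample size. Our additions are to interpolate the whole replica law, to cancel the higher-order terms by a quadrature rule, and to read the negative weights as side information. The factor $2$ for a posterior draw is classical and goes back in spirit to Cover and Hart (1967).

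## 5 Conclusion

Up to logarithmic oversampling and an optimal factor of $2$, every estimation guarantee of a continuous design can be achieved by sampling from it. For general decisions the price is the square root of the length of the answer. We do not know whether the factor $\log T$ in Theorem 2 is necessary. Our results are statistical, and do not settle the question of Camilleri et al. about avoiding computation linear in $|\mathcal V|$.

# Appendix

## Outline

Appendix A constructs the quadrature rule. Appendix B compares Poisson and Gaussian observations, and Appendix C deduces Theorem 1. Appendix D proves Theorems 2 and 3 and Corollary 1. Appendix E proves the lower bounds.

## A Existence of the quadrature, Proof of Lemma 1

For real polynomials $p$ of degree at most $q$, the inequalities of Bernstein and Markov (DeVore and Lorentz, 1993, Chapter 4) give
$$|p'(0)|\le\frac qr\max_{[-r,r]}|p|,\qquad |p'(0)|\le\frac{2q^2}r\max_{[0,r]}|p| .$$
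Hence no hyperplane separates the functional $p\mapsto p'(0)/\kappa$ from the convex hull of the functionals $p\mapsto\pm p(b)$, $b\in I$. This hull is compact, so it contains the functional. That is, $p'(0)=\sum_ic_ip(b_i)$ for a finite sum with $\sum_i|c_i|\le\kappa$.

Take $p(b)=b^{j-1}$ for $2\le j\le q+1$. Terms with $b_i=0$ or $c_i=0$ contribute nothing and may be dropped. Setting $a_i=c_i/b_i$ proves the lemma. ∎

## B Comparing Poisson and Gaussian observations

Fix a prior $\pi$ with finite support $\Theta_0$. For a function $u:\Theta_0\to[-1,1]$, an *intensity* $t\ge0$ and $|b|\le1/4$, define the *elementary observations*
$$\mathsf G(t,u)\sim\mathcal N(tu(\theta),t),\qquad \mathsf P(t,b,u)\sim\mathrm{Poi}\big(t(1+bu(\theta))\big).$$
Collections of elementary observations are always independent given $\theta$. The function $g$ of (2) and its coefficients $g_j$ depend on $u$, on $\nu$ and on $(\theta_1,\dots,\theta_k)$.

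**Lemma 2.** Let $Y$ be a finite collection of elementary observations. Then $R_k(Y)$ is continuous in the intensities, and continuously differentiable where they are positive. Its derivative in the intensity of $\mathsf G(t,u)$ is $\mathbb E[\nu_Y^{\otimes k}g_2]$. Its derivative in the intensity of $\mathsf P(t,b,u)$ is $\mathbb E[\nu_Y^{\otimes k}(g(b)-1-g_1b)]$. Here $g$ is evaluated at $\nu=\nu_Y$, and products are entrywise on $\Theta_0^k$.

*Proof.* For $w\in(0,\infty)^{\Theta_0}$ put $\Phi(w)=w^{\otimes k}/\|w\|_1^{k-1}$. If $p_y(\theta)$ is the density of $Y$ with respect to any dominating measure, then $R_k(Y)$ is the integral of $\Phi(\pi p_y)$ against that measure.

The map $\Phi$ is homogeneous of degree one, and $\Phi(w(1+bu))=\Phi(w)g(b)$ with $\nu=w/\|w\|_1$. Therefore
$$\Phi'(w)[w]=\Phi(w),\qquad\Phi'(w)[wu]=\Phi(w)g_1,\qquad\Phi''(w)[wu,wu]=2\Phi(w)g_2 .$$
Fix the values of all observations but one, and let $w$ be $\pi$ times their likelihood.

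If the remaining observation is Poisson, summing over its value $m$ gives $\sum_m\frac{t^m}{m!}\Phi(w_m)$, where $w_m=we^{-t(1+bu)}(1+bu)^m$. The derivative in $t$ is
$$\sum_m\frac{t^m}{m!}\Big\{\Phi\big(w_m(1+bu)\big)-\Phi'(w_m)[w_m(1+bu)]\Big\}=\sum_m\frac{t^m}{m!}\Phi(w_m)\big(g(b)-1-g_1b\big).$$

If it is Gaussian, use $\mathcal N(0,t)$ as the dominating measure. Integrating gives $\mathbb E\,\Phi(w_t)$, where $w_t=we^{uB_t-tu^2/2}$ and $B$ is a Brownian motion. Since $dw_t=w_tu\,dB_t$, Itô's formula gives the derivative $\mathbb E[\Phi(w_t)g_2]$. The stochastic integral has mean zero because $g_1$ is bounded and $\|\Phi(w_t)\|_1=\|w_t\|_1$ has locally bounded second moments.

In both cases the derivative has norm at most $C_k\|w\|_1$, for a constant depending only on $k$. We may therefore differentiate under the integral over the other observations, which yields the stated formulas.

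Finally, $R_k(Y)$ and these derivatives are expectations of bounded continuous functions of $\nu_Y$. The law of $Y$ is weakly continuous in the intensities, and $\nu_Y$ is jointly continuous in $Y$ and the intensities, including at zero. This gives the continuity claims. ∎

**Lemma 3.** Take a rule from Lemma 1 with $r\le1/4$. Let $E$ and $E'$ be disjoint finite sets indexing pairs $(t_e,u_e)$ with $t_e>0$. Put $W=\sum_{e\in E}t_e$ and $W'=\sum_{e\in E'}t_e$, and define
$$G=\big(\mathsf G(t_e,u_e)\big)_{e\in E\cup E'},\qquad Y^\pm=\big(\mathsf P(t_e|a_i|,b_i,u_e)\big)_{e\in E,\ \pm a_i>0},$$
$$\eta=3W\kappa r^{-1}2^{-q}e^{8kr^2}+2kW' .$$
Then $\|R_k(Y^+)-R_k(G,Y^-)\|_1\le\eta$. If $k=2$, the entrywise ratio of the two laws lies in $[e^{-\eta},e^\eta]$.

*Proof.* For $\alpha\in[0,1]$, let $Y_\alpha$ consist of $Y^+$ with its intensities multiplied by $\alpha$, together with $(G,Y^-)$ with their intensities multiplied by $1-\alpha$. Write $g^e$ for (2) with $u=u_e$. Lemma 2 gives $\frac d{d\alpha}R_k(Y_\alpha)=\mathbb E[\nu^{\otimes k}\,\Gamma]$, where $\nu=\nu_{Y_\alpha}$ and
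$$\Gamma=\sum_{e\in E}t_e\Big(\sum_ia_i\big[g^e(b_i)-1-g^e_1b_i\big]-g_2^e\Big)-\sum_{e\in E'}t_eg_2^e .$$
By the moment conditions of Lemma 1,
$$\Gamma=\sum_{e\in E}t_e\sum_{j\ge q+2}g^e_j\sum_ia_ib_i^j-\sum_{e\in E'}t_eg_2^e. \tag{3}$$

Fix $\nu$ and $u$. Let $\|\cdot\|$ be the norm of $L_1(\nu^{\otimes k})$ if $k>2$, and the supremum norm if $k=2$. With $\bar u=\nu(u)$ and $z=b/(1+b\bar u)$,
$$g(b)=(1+b\bar u)\prod_{l=1}^k\big(1+z(u(\theta_l)-\bar u)\big). \tag{4}$$
Let $b$ be complex with $|b|=2r\le1/2$. Then $|z|\le4r$, and
$$\mathbb E_\nu|1+z(u-\bar u)|^2=1+|z|^2\,\mathrm{Var}_\nu(u)\le1+16r^2 .$$
By independence and Cauchy–Schwarz, $\mathbb E_{\nu^{\otimes k}}|g(b)|\le\frac32e^{8kr^2}$. For $k=2$, formula (2) gives $|g(b)|\le9/2$ pointwise. In either case $\|g(b)\|\le6e^{8kr^2}$, so Cauchy's integral formula yields
$$\|g_j\|\le6e^{8kr^2}(2r)^{-j}.$$
Also $|\sum_ia_ib_i^j|\le\kappa r^{j-1}$. Summing the geometric series, the first term of (3) has norm at most $3W\kappa r^{-1}2^{-q}e^{8kr^2}$.

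By (4), $g_2=\sum_{l<l'}(u(\theta_l)-\bar u)(u(\theta_{l'})-\bar u)$. The summands are orthogonal in $L_2(\nu^{\otimes k})$ and have $L_2$ norm at most $1$. For $k=2$ the single summand is at most $4$ in absolute value. Hence $\|g_2\|\le2k$, and so $\|\Gamma\|\le\eta$ for every $\nu$.

It follows that $\|\frac d{d\alpha}R_k(Y_\alpha)\|_1\le\eta$. For $k=2$ it also follows that $|\frac d{d\alpha}R_2(Y_\alpha)|\le\eta R_2(Y_\alpha)$ entrywise. Integrating over $\alpha$ finishes the proof. ∎

## C Guarantees of SQT, Proof of Theorem 1

Rescale so that $s=1$, and take $L,q,r$ as in Algorithm 1. Since $L\ge\log4$,
$$q\ge42,\qquad 8kr^2\le L/2,\qquad r^{-2}\le16k,\qquad r^{-1}\le4(1+\sqrt{k/L}).$$
Since $Tk=\delta e^L$ and $L\le q/30$,
$$21000\,q^3\,2^{-q}\,Tk\,e^{L/2}\le21000\,q^3\,2^{-q}e^{q/20}\,\delta\le\delta. \tag{5}$$
The last inequality holds at $q=42$, and its left side decreases thereafter.

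### C.1 Bounded rewards

The probabilities in step 3 of Algorithm 1 are nonnegative and sum to at most $\sum_i|a_ib_i|/\kappa\le1$. By Poisson thinning, the counters receive independent Poisson increments with means $T\lambda_xa_i(|b_i|+b_i\mu_x)$. Adding the initial values gives
$$Y^+_{x,i}\sim\mathrm{Poi}\big(T\lambda_xa_i(1+b_i\mu_x)\big).$$
This is the observation $Y^+$ of Lemma 3 with $E=\mathcal X$, $E'=\emptyset$, $t_x=T\lambda_x$ and $u_x=\mu_x$.

The variables $F_x=G_x/t_x$ have law (1), and we take $S=Y^-$. With $W=T$ and $\kappa=q/r$, inequality (5) gives
$$\eta\le48\,q\,2^{-q}\,Tk\,e^{L/2}\le\delta.$$
The mean number of pulls is $2Tq/r\le CT(L+\sqrt{kL})$.

### C.2 Rewards with a second moment

Use the one-sided rule, so that $\kappa=2q^2/r$ and all $b_i>0$. Let $I_0=(0,1]$, and let $I_j=(2^{j-1},2^j]$ for $1\le j\le q$. For each *level* $\iota=(\pm,j)$ with $0\le j\le q$, define
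$$f_\iota(y)=2^{-j}|y|\,\mathbf 1\{\pm y\in I_j\},\qquad u_{x,\iota}=4^{j-1}\,\mathbb E[f_\iota(y)\mid x],\qquad c_\iota=\pm2^{2-j}.$$
The functions $f_\iota$ take values in $[0,1]$ and have disjoint supports. Chebyshev's inequality gives $u_{x,\iota}\in[0,1]$ for $j\ge1$, and this is immediate for $j=0$. Add a tail index $\infty$, with
$$u_{x,\infty}=2^q\,\mathbb E[y\mathbf 1\{|y|>2^q\}\mid x]\in[-1,1],\qquad c_\infty=2^{-q}.$$
Then $\mu_x=\sum_\iota c_\iota u_{x,\iota}$, where the sum includes the tail and has $D=2q+3\le5q$ terms.

Apply Lemma 3 with $t_{x,\iota}=DT\lambda_xc_\iota^2$. Let $E'$ consist of the pairs $(x,\infty)$, and let $E$ consist of the others. Then $W\le43DT$ and $W'=DT4^{-q}$. The variables
$$F_x=\sum_\iota c_\iota G_{x,\iota}/t_{x,\iota}$$
are independent Gaussians with mean $\mu_x$ and variance $\sum_\iota c_\iota^2/t_{x,\iota}=1/(T\lambda_x)$. They therefore have law (1). Take $S=(G,Y^-)$. By (5),
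$$\eta\le20640\,q^3\,2^{-q}\,Tk\,e^{L/2}+10\,q\,4^{-q}\,Tk\le\delta .$$

It remains to produce $Y^+$ from pulls. For $(x,\iota)\in E$ and $a_i>0$, start counter $(x,\iota,i)$ at an independent $\mathrm{Poi}(t_{x,\iota}a_i)$ value. Make $\mathrm{Poi}(4D\kappa T)$ pulls from $\lambda$. On seeing $(x,y)$, increment at most one counter, choosing $(x,\iota,i)$ with probability $f_\iota(y)a_ib_i/\kappa$. These probabilities sum to at most $1$. For $\iota=(\pm,j)$, the counter receives an independent Poisson increment with mean
$$4DT\lambda_x\,4^{1-j}u_{x,\iota}\,a_ib_i=t_{x,\iota}\,a_ib_i\,u_{x,\iota},$$
as required. The mean number of pulls is $8DTq^2/r\le CTL^2(L+\sqrt{kL})$. ∎

## D From replicas to estimators, Proofs of Theorems 2 and 3

Two standard steps are shared by both proofs. The first fixes the sample size. Draw $n_0\sim\mathrm{Poi}(\tau)$. If $n_0\le n$, run SQT on the first $n_0$ pulls and put $U=Y^+$. Otherwise put $U=\bot$. Then $U$ is computable from $n$ pulls and has countable range. The event $\{U=\bot\}$ is independent of $\theta$, and Chernoff's bound gives
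$$\mathbb P(U=\bot)\le e^{(e-1)\tau-n}\le e^{2\tau-n}. \tag{6}$$
For the analysis we extend the sequence of pulls, so that $Y^+$ is defined on this event too.

The second step removes the prior.

**Lemma 4.** Let $U$ have countable range and let $\mathcal K$ be a compact metric space. Let $\ell(\theta,\cdot)$ be nonnegative, bounded and lower semicontinuous on $\mathcal K$ for each $\theta$, and let $\beta:\Theta\to[0,\infty]$. Suppose that for every finitely supported prior $\pi$, some $\mathcal K$-valued rule based on $U$ has average risk at most $\sum_\theta\pi(\theta)\beta(\theta)$. Then one rule has risk at most $\beta(\theta)$ at every $\theta$.

*Proof.* Discard the models with $\beta(\theta)=\infty$. A rule assigns a probability measure on $\mathcal K$ to each value of $U$. The rules form a compact convex set in the product of the weak topologies, and each risk is affine and lower semicontinuous on this set.

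For finite $\Theta_0\subset\Theta$, apply the minimax theorem (Sion, 1958) to $\sum_{\theta\in\Theta_0}\pi(\theta)(\mathrm{risk}(\theta)-\beta(\theta))$. It gives a rule with risk at most $\beta$ on $\Theta_0$. The closed sets $\{\mathrm{risk}(\theta)\le\beta(\theta)\}$ thus have the finite intersection property, so they have a common point. ∎

### D.1 Metric losses

*Proof of Theorem 2.* Let $\mathcal K$ be the closure of $\psi(\Theta)$. For (i), put $\ell(\theta,a)=\widetilde\ell(\theta,a)=\rho(\psi(\theta),a)$. For (ii), put $\ell(\theta,a)=\omega(\frac12\rho(\psi(\theta),a))$ and $\widetilde\ell(\theta,a)=\omega(\rho(\psi(\theta),a))$. In both cases the triangle inequality gives
$$\Delta(\theta_1,\theta_2):=\ell(\theta_1,\psi(\theta_2))\le\widetilde\ell(\theta_1,a)+\widetilde\ell(\theta_2,a)\qquad\text{for all }a\in M .$$
Let $\beta(\theta)=\mathbb E_\theta\widetilde\ell(\theta,\widetilde\psi)$. Fix a finitely supported prior $\pi$, and let $\bar\beta=\sum_\theta\pi(\theta)\beta(\theta)$.

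A posterior draw given $F$, or given $(F,S)$, has the same joint law with $F$ as the true parameter. Taking $a=\widetilde\psi(F)$ therefore gives
$$\langle\Delta,R_2(F,S)\rangle\le2\bar\beta,\qquad\langle\Delta,R_2(F)\rangle\le2\bar\beta. \tag{7}$$

We also need a crude bound for the event $U=\bot$. Let $p_\theta$ be the density of $F$ and $\bar p=\sum_\theta\pi(\theta)p_\theta$. By Cauchy–Schwarz and $|\mu_x|\le s$,
$$\frac{R_2(F)(\theta_1,\theta_2)}{\pi(\theta_1)\pi(\theta_2)}=\int\frac{p_{\theta_1}p_{\theta_2}}{\bar p}\ge\Big(\int\sqrt{p_{\theta_1}p_{\theta_2}}\Big)^2=\exp\Big(-\frac T{4s^2}\sum_x\lambda_x\big(\mu_x(\theta_1)-\mu_x(\theta_2)\big)^2\Big)\ge e^{-T}.$$
Hence $\langle\Delta,\pi^{\otimes2}\rangle\le2e^T\bar\beta$.

Run SQT with $k=2$ and $\delta=\epsilon/5$. For large enough $C$ we have $n\ge2\tau+T+\log(1/\delta)$, so (6) gives $\mathbb P(U=\bot)\le\delta e^{-T}$. Output $\psi(\theta')$, where $\theta'\sim\nu_{Y^+}$ if $U\ne\bot$, and $\theta'\sim\pi$ otherwise. Since $\Delta\ge0$, the average risk is at most
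$$\langle\Delta,R_2(Y^+)\rangle+\mathbb P(U=\bot)\,\langle\Delta,\pi^{\otimes2}\rangle\le(2e^\delta+2\delta)\,\bar\beta\le(2+\epsilon)\,\bar\beta ,$$
by the entrywise bound of Theorem 1 and (7). Lemma 4 completes the proof. ∎

*Proof of Corollary 1.* Let a model consist of $\theta_*$, $h$ and the reward distributions. Take $\psi=(\langle v,\theta_*\rangle)_{v\in\mathcal V}$ in $\mathbb R^{\mathcal V}$ with the maximum norm. Its range is bounded. For $\widetilde\theta=A_\gamma^{-1}\sum_x\lambda_x\phi(x)F_x$,
$$\langle v,\widetilde\theta-\theta_*\rangle=-\gamma\langle v,A_\gamma^{-1}\theta_*\rangle+\sum_x\lambda_x\langle v,A_\gamma^{-1}\phi(x)\rangle\big(\mu_x-\langle\theta_*,\phi(x)\rangle\big)+\frac s{\sqrt T}Z_v .$$
By Cauchy–Schwarz, as in Camilleri et al. (2021), the first two terms are at most $\sqrt\gamma\|\theta_*\|\|v\|_{A_\gamma^{-1}}$ and $h\|v\|_{A_\gamma^{-1}}$ in absolute value. Apply Theorem 2(i) with $\epsilon=1$. ∎

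### D.2 Arbitrary losses

*Proof of Theorem 3.* Run SQT with $k=\lceil8\epsilon^{-2}\log N\rceil$ and $\delta=\epsilon/4$. Then $\log(Tk/\delta)=O(L)$. For large enough $C$, (6) gives $\mathbb P(U=\bot)\le\epsilon/4$. Fix a finitely supported prior, and define
$$\Lambda(\theta_1,\dots,\theta_k)=\min_{z\in\mathcal Z}\frac1k\sum_{l=1}^k\ell(\theta_l,z)\in[0,1].$$
For any distribution $\nu$, Hoeffding's lemma and the maximal inequality for $N$ sub-Gaussian variables give
$$\min_z\mathbb E_\nu\,\ell(\theta,z)\le\langle\Lambda,\nu^{\otimes k}\rangle+\sqrt{\frac{\log N}{2k}}\le\langle\Lambda,\nu^{\otimes k}\rangle+\frac\epsilon4 .$$
By Theorem 1, the Bayes risk given $Y^+$ is therefore at most
$$\langle\Lambda,R_k(Y^+)\rangle+\frac\epsilon4\le\langle\Lambda,R_k(F,S)\rangle+\frac\epsilon2 .$$
Substituting $z=\widetilde z(F)$ in the minimum shows that $\langle\Lambda,R_k(F,S)\rangle$ is at most the average risk of $\widetilde z$. Replacing $Y^+$ by $U$ adds at most $\epsilon/4$. Apply Lemma 4 with $\beta(\theta)=\mathbb E_\theta\ell(\theta,\widetilde z)+\epsilon$. ∎

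## E Lower bounds, Proofs of Theorems 4 and 5

We use the following fact twice. For $0<a\le1$, the sign of a $\mathcal N(a,1)$ variable has mean
$$\mathbb P(|\mathcal N(0,1)|\le a)\in[0.68a,\ 0.8a]. \tag{8}$$
The lower bound follows from concavity in $a$, and the upper bound from the maximum of the normal density.

### E.1 The constant two

*Proof of Theorem 4.* Let $\mathcal X=[d]$ and $\Theta=\{\pm1\}^d$, and let arm $x$ return $\theta_x$. Let $M$ be the disjoint union of $\Theta$ and a second copy $\mathcal Z$ of $\{\pm1\}^d$, with $\psi(\theta)=\theta$. Distinct points of the same copy are at distance $2$. For $\theta\in\Theta$ and $z\in\mathcal Z$, put
$$\rho(\theta,z)=\begin{cases}1&\text{if }\langle\theta,z\rangle\ge\sqrt{dT}/2,\\3&\text{otherwise.}\end{cases}$$
This is a metric, because two steps of length $1$ return to the starting copy.

In the fractional experiment, output $z=\mathrm{sign}(F)\in\mathcal Z$. By (8), $\mathbb E\langle\theta,z\rangle\ge0.68\sqrt{dT}$. Hoeffding's inequality gives
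$$\mathbb P(\rho(\theta,z)=3)\le e^{-0.18^2T/2}\le e^{-T/64},$$
so the risk is at most $1+2e^{-T/64}$.

Now draw $\theta$ uniformly, and condition on the transcript and output of an algorithm making at most $\sqrt{dT}/4\le d/4$ pulls. The unseen coordinates remain independent uniform signs. If the output lies in $\Theta$, it equals $\theta$ with probability at most $2^{-3d/4}\le e^{-T/64}$. If it lies in $\mathcal Z$, it is at distance $1$ only when the unseen coordinates contribute at least $\sqrt{dT}/4$ to the inner product. This has probability at most $e^{-T/32}$. In both cases the conditional risk is at least $2-2e^{-T/64}$. ∎

Applying the same estimates to the sign of a simulated copy of $F$ gives the total variation bound in Section 2.2.

### E.2 The square root of the answer length

*Proof of Theorem 5.* Put $m=\lfloor T/(1250\epsilon^2)\rfloor$ and $t=T/(2m)$. The hypotheses give
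$$\frac T{2500\epsilon^2}\le m\le e^{T/8},\qquad625\epsilon^2\le t\le1 .$$
For the upper bound on $m$ we used $\epsilon^{-2}\le e^{T/16}$ and $T/1250\le e^{T/16}$.

Let $H$ be a Hadamard matrix of order $p\ge m$. A model is a pair $(i,\xi)\in[m]\times\{\pm1\}^d$. There are two kinds of arms:

- *signal arms* $(j,x)\in[m]\times[d]$, returning $\xi_x\mathbf 1\{j=i\}$;
- *key arms* $c\in[p]$, returning $H_{ic}$.

The design spreads half of its mass uniformly over each kind. The answers are $z\in\{\pm1\}^d$, and the loss is $\mathbf 1\{\langle z,\xi\rangle<0\}$.

*The fractional rule.* The statistics $\sqrt{T/2}\;p^{-1}\sum_cH_{jc}F_c$, for $j\in[m]$, are independent with laws $\mathcal N(\sqrt{T/2}\,\mathbf 1\{j=i\},1)$. Their maximizer $\widehat\imath$ differs from $i$ with probability at most $\frac m2e^{-T/8}\le\frac12$. Output $z_x=\mathrm{sign}\,F_{(\widehat\imath,x)}$.

If $\widehat\imath\ne i$, then $z$ is uniform and succeeds with probability $\frac12$. If $\widehat\imath=i$, then by (8) the products $z_x\xi_x$ are independent signs with a common mean $\beta\in[0.68\sqrt{t/d},\,0.8\sqrt{t/d}]$.

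Let $\Psi(a)$ be the probability that $d$ independent signs of mean $a$ have a positive sum. For $0\le a\le\beta$,
$$\Psi'(a)=\frac d2\binom{d-1}{(d-1)/2}2^{1-d}(1-a^2)^{(d-1)/2}\ge\frac d2\cdot\frac1{\sqrt{2d}}\cdot\Big(1-\frac{d\beta^2}2\Big)\ge0.24\sqrt d .$$
Thus $\Psi(\beta)\ge\frac12+0.16\sqrt t\ge\frac12+4\epsilon$. The overall risk is at most $\frac12-2\epsilon$.

*Real pulls.* Draw $(i,\xi)$ uniformly, and reveal $i$ after the allocation is chosen. Let $Q$ be the number of distinct arms $(i,x)$ that are pulled. The allocation is independent of $i$, so $\mathbb EQ\le n/m$.

Let $\Sigma$ be a sum of $d-Q$ independent uniform signs. Since $d$ is odd, $|\Sigma|\ne Q$. The conditional probability of success is therefore at most
$$\mathbb P(\Sigma>-Q)=\frac12+\frac12\,\mathbb P(|\Sigma|<Q)\le\frac12+\frac Q{\sqrt d}.$$
The last inequality is trivial if $Q>d/2$. Otherwise $\Sigma$ has at most $Q$ atoms in $(-Q,Q)$, each of mass at most $(d-Q)^{-1/2}\le\sqrt{2/d}$.

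The average risk is thus at least $\frac12-n/(m\sqrt d)$. For it to be at most $\frac12-\epsilon$ we need
$$n\ge\epsilon m\sqrt d\ge\frac{T\sqrt d}{2500\,\epsilon}.\qquad∎$$
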